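# The accuracy limit of intrinsic dimension estimation on a scaling plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

Scale-adaptive estimators of the Intrinsic Dimension (ID) look for a range of radii $[r,R]$, above the noise and below the curvature, where the mass of a ball grows like a power $d$ of its radius. With $n$ points and $k$ neighbours within distance $R$, the binomial likelihood assigns to the real parameter $d$ an error of order $(nk)^{-1/2}$. We determine how far this can be improved. Consider Euclidean data of unrestricted ambient dimension, with constant density and an exact power law of exponent $d>2$ on a known range. If $R/r\ge\log n$ and balls of radius $r$ hold at least $\log^2n$ points on average, the minimax error of distance-based estimators is $(r/R)^2/(k\sqrt n)$, up to powers of $\log n$. It can therefore be $n^{-3/2}$ where counting neighbours gives $n^{-1}$. The lower bound comes from an explicit pair of noisy datasets, and the upper bound from reweighting the centres of the neighbourhoods. When $R/r$ is polylogarithmic, we also show that varying density does not change the rate, whereas in general metric spaces the binomial rate is optimal, again up to logarithms.

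## 1 Introduction

Datasets with many features often have few effective degrees of freedom, and the Intrinsic Dimension (ID) is meant to count them. Many estimators read it from the growth of the number of neighbours with distance (Grassberger and Procaccia, 1983; Levina and Bickel, 2004; Facco et al., 2017; Denti et al., 2022). They return a real number that depends on the scale, and that number is trusted where it forms a plateau.

Di Noia et al. (2024) automate the choice of scale. Their Adaptive Binomial ID Estimator (ABIDE) enlarges each neighbourhood while the density appears constant, and then applies the Binomial ID Estimator (BIDE) of Macocco et al. (2023). After optimizing the ratio of two radii, they report a variance proportional to $d^2/\sum_i k_i$, where $k_i$ is the size of the $i$-th neighbourhood. This is the Cramér–Rao bound of a likelihood that treats overlapping neighbourhoods as independent. It leaves open how much information the plateau really contains.

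The closest earlier analysis is by Theiler (1990). He found that pair counts have an error of order $n^{-1/2}$ in general, and of order $n^{-1}$ on very uniform sets. The minimax theory of Kim et al. (2019) concerns an integer manifold dimension, for which the problem is one of testing, while Seo et al. (2026) study a diffusion-based local dimension. We know of no earlier sharp bound, over all distance-based estimators, for the exponent of a Euclidean plateau.

We prove three results for an exact plateau $[r,R]$ with $\log^2n\le k\le n/2$ neighbours at radius $R$.

First, for $d>2$ and unrestricted ambient dimension, no distance-based estimator has worst-case error of smaller order than
$$\frac{(r/R)^2}{k\sqrt n}.$$
This holds even if the density is constant and the plateau is known, so it applies to every rule for selecting neighbourhoods.

Second, this error is attained up to logarithms for Euclidean data of constant density, provided $R/r\ge\log n$ and $k(r/R)^d\ge\log^2n$. The effective sample size is then $(R/r)^4\sum_i k_i^2$ instead of $\sum_i k_i$. If the density varies within a bounded factor and $k\ge(\log n)^{d+5}$, we still attain $1/(k\sqrt n)$ up to logarithms.

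Finally, the extra factor $\sqrt k$ is due to Euclidean geometry. In general metric spaces, with $d>2$ and $R/r$ polylogarithmic, BIDE is optimal up to logarithms.

Section 2 describes the model, the lower bound and the estimator. Section 3 evaluates the rates in some examples, and Section 4 discusses their scope. Formal statements and proofs are in the Appendix.

## 2 Methodology

### 2.1 The binomial estimator on a plateau

We observe the pairwise distances of independent points $X_1,\dots,X_n$ with law $\mu$ on a separable metric space. We say that $\mu$ has a *plateau* on $[r,R]$, with exponent $d$ and tolerance $b$, if
$$\left|\frac{n\,\mu(B(x,t))}{\kappa(x)\,(t/R)^d}-1\right|\le b\qquad\text{for all }x\in\operatorname{supp}\mu,\ t\in[r,R].\tag{1}$$
Here $\kappa$ is a measurable function with values in $[k,\Lambda k]$, for a fixed $\Lambda$, and it plays the role of the density. Nothing is assumed below $r$ or above $R$.

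The plateau is *exact* if $b=0$ and *homogeneous* if $\kappa\equiv k$. It is *Euclidean* if the data lie in $\mathbb R^D$, for any $D$, or in $\ell^2$.

Let $k_{A,i}$ and $k_{B,i}$ count the neighbours of $X_i$ within distances $\tau R\ge r$ and $R$. On an exact plateau $k_{A,i}\mid k_{B,i}\sim\mathrm{Binomial}(k_{B,i},\tau^d)$, which is the model behind ABIDE. BIDE is $\log\hat q/\log\tau$, where
$$\hat q=\sum_i k_{A,i}\Big/\sum_i k_{B,i}.$$
On an exact plateau its error is of order $(nk)^{-1/2}$ and no smaller (Proposition 1).

### 2.2 How much the noise can hide

Take about $n/k$ distant copies of a closed curve. Add to each point an orthogonal noise vector of length of order $r$, uniform on a sphere whose dimension is a large multiple of $k$. The curve can be chosen so that the *noisy* data have an exact plateau with any prescribed exponent $d>2$.

The noise makes each squared distance fluctuate by about $r^2/\sqrt k$. Changing the exponent by $\delta$ moves about $nk$ squared distances, each by $O(\delta R^2)$. This suggests that the change is invisible when $nk\,\delta^2R^4\ll r^4/k$, and Proposition 3 proves it.

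The fluctuations cannot be treated as independent, since that would require a noise dimension much larger than $k^3$ (Bubeck et al., 2016). We work instead with the exact density of their Gram matrix.

### 2.3 Weighted Intrinsic Dimension Estimator (WIDE)

On a homogeneous plateau all balls of a given radius have the same mass. Their centres can therefore be weighted without bias, using any weights that sum to one. We choose weights for which the weighted neighbourhoods cover the data almost evenly, so that the count on fresh points hardly fluctuates.

Rescale so that $R=1$, and set
$$L=\log n,\qquad\beta=4L,\qquad a=4r^2\beta,\qquad\nu=r^2L^5/n.$$
We replace the indicator of a ball by a smooth profile $\psi$, and introduce a penalty profile $\bar\psi$:
$$\psi(s)=\beta\int_s^\infty e^{-\beta z-a/z}\,dz,\qquad\bar\psi(s)=\int_0^\infty\frac{\beta\,e^{-(\beta+\lambda)s}}{\beta+\lambda}\,|\sigma(\lambda)|\,d\lambda.$$
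Here $\sigma(\lambda)=\sqrt{a/\lambda}\,J_1(2\sqrt{a\lambda})$, and $J_1$ is the Bessel function. For $t\in\{1/2,1\}$ put
$$h_t(x,y)=\psi(\|x-y\|^2/t^2),\qquad\bar h_t(x,y)=\bar\psi(\|x-y\|^2/t^2).$$
The kernel $h_t$ is a mixture of balls whose radii lie almost entirely in the plateau. For small $r$ it is also close to a positive definite kernel.

Take four disjoint groups $S_0,\dots,S_3$ of $m=\lfloor n/4\rfloor$ observations. The group $S_0$ is needed only in Appendix B. Let $\mathcal W$ be the set of weights on $S_1\cup S_2$ with $\sum_jw_j=1$ and $\sum_j|w_j|\le2$, and let $u\in\mathcal W$ be uniform on $S_2$. Write $H_t,\bar H_t$ for the matrices of $h_t,\bar h_t$ on $S_1\cup S_2$, and $\bar d$ for a fixed upper bound on the ID.

> **Algorithm 1: WIDE**
>
> 1. For each $t\in\{1/2,1\}$, let $f_w=\sum_jw_jh_t(X_j,\cdot)$. Find $\hat w\in\mathcal W$ minimizing the convex quadratic
> $$Q(w)=\operatorname{Var}_{S_1}(f_w)+\nu\left[w^\top H_tw+4(w-u)^\top\bar H_t(w-u)\right],$$
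> where $\operatorname{Var}_{S_1}$ is the empirical variance on $S_1$.
> 2. Let $\hat c_t$ be the average of $f_{\hat w}$ over $S_3$.
> 3. Return $\hat d=\log_2(\hat c_1/\hat c_{1/2})$, truncated to $[1,\bar d]$. Return $1$ if the logarithm is undefined.

For homogeneous Euclidean plateaus with $k(r/R)^d\ge\log^2n$, Proposition 6 gives
$$\hat d-d=O_P\left(b+(\log n)^{5+d/2}\,n^{16r/R}\,\frac{(r/R)^2}{k\sqrt n}\right).\tag{2}$$
The factor $n^{16r/R}$ is bounded once $R/r\ge\log n$.

Two ingredients are borrowed. Minimizing a kernel energy to recover the uniform measure of a homogeneous space is familiar from the theory of magnitude (Willerton, 2014; Meckes, 2015). The comparison weights in our proof are control functionals (Oates et al., 2017), analysed through ridge leverage as in Bach (2017). Those quadrature methods need to know the target distribution. Here it is unknown, and (1) takes its place.

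## 3 Examples

The table gives errors on exact plateaus with $d>2$, omitting powers of $\log n$. Each entry of the last column is both an upper and a lower bound, under the conditions of the cited propositions.

| Setting | BIDE | Best possible |
|---|---|---|
| General metric, $R/r=\log n$ (Propositions 1, 8) | $(nk)^{-1/2}$ | $(nk)^{-1/2}$ |
| Euclidean, varying density, $R/r=\log n$ (Propositions 3, 7) | $(nk)^{-1/2}$ | $n^{-1/2}k^{-1}$ |
| Euclidean, homogeneous, $R/r\ge\log n$ (Propositions 3, 6) | $(nk)^{-1/2}$ | $n^{-1/2}k^{-1}(r/R)^2$ |

Suppose that $k$ is proportional to $n$, which is Theiler's $1/n$ regime, and that the plateau is homogeneous and Euclidean. The best error is $n^{-3/2}$ when $R/r=\log n$. It becomes $n^{-3/2-2/d}$ when the plateau extends down to $2\log^2n$ neighbours. A fixed ratio of scales can already give a polynomial gain: for $R/r=100$, the bound (2) is $n^{-1.34}$ up to logarithms.

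## 4 Discussion

The inverse Fisher information of the binomial likelihood gives the right order for the variance of BIDE. For Euclidean data with large neighbourhoods it is far from the limit of the problem. That limit depends on both ends of the plateau, and it improves quadratically as the noise scale decreases.

The gain concerns the stochastic error, so it matters only when $b\ll(nk)^{-1/2}$. The term $b$ in (2) is itself unavoidable up to a logarithm. WIDE takes $r$ and $R$ as inputs and its logarithmic factors are large. We have not tested it numerically and claim no advantage at common sample sizes.

The lower bound treats $d$ as a real exponent, requires $d>2$, and uses an ambient dimension that grows with $n$. We have not determined the optimal error for fixed ambient dimension, for bounded $k$, or for plateaus reaching far below the nearest-neighbour distance. We also do not know whether the factor $(r/R)^2$ can be attained when the density varies.

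# Appendix

## A Theoretical guarantees

**Notations and conventions.** Throughout, $R=1$, $L=\log n$ and $p=k/n$. Positive constants $c,C$ depend only on $\bar d$ and $\Lambda$, and on $\tau$ or $d_0$ where these appear. The sample size is large in terms of the same quantities. All $O_P$ bounds, and all probabilities tending to one, are uniform over the remaining parameters and over $\mu$.

For two densities, $\mathrm{Aff}=\int\sqrt{f_0f_1}$ is their affinity. The quantity $1-\mathrm{Aff}$ is subadditive over products, and the total variation distance is at most $\sqrt{2(1-\mathrm{Aff})}$.

**Assumption 1.** Condition (1) holds with $1\le d\le\bar d$, $b\le1/2$, $0<r\le1/4$ and $L^2\le k\le n/2$.

**Assumption 2.** The plateau is Euclidean and $kr^d\ge L^2$.

Together these imply $r\ge1/n$, and $\mu(B(x,r))\ge L^2/(2n)$ on the support.

### A.1 The error of BIDE

The following U-statistic computation is in the spirit of Theiler (1990). We include it as a baseline.

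**Proposition 1.** *Fix $\tau\in[1/4,1)$. Under Assumption 1, $\hat q-\tau^d=O_P(b+(nk)^{-1/2})$. If $b=0$, then also $|\hat q-\tau^d|\ge c(nk)^{-1/2}$ with probability at least $c$.*

*Proof.* Let $\chi=\mathbf 1\{\mathrm{dist}\le\tau\}-\tau^d\mathbf 1\{\mathrm{dist}\le1\}$ and $Y=\sum_{i\ne j}\chi(X_i,X_j)$. Then $\hat q-\tau^d=Y/\sum_ik_{B,i}$. The denominator has mean of order $nk$ and variance $O(nk^2)$, so it concentrates.

By (1), $|\int\chi(x,\cdot)\,d\mu|\le Cbp$ and $\int|\chi(x,\cdot)|\,d\mu\le Cp$. Expanding the square gives $\mathbb EY^2\le C(nk+b^2n^2k^2)$, which proves the first claim.

If $b=0$, a product of factors $\chi(X_i,X_j)$ has mean zero whenever some index appears only once. Hence $\mathbb EY^2=2n(n-1)\mathbb E\chi^2\asymp nk$, and only products with at most four distinct indices contribute to $\mathbb EY^4$. Those with two indices contribute $O(n^2p)$ in total. Each of the others has mean $O(p^2)$. Thus $\mathbb EY^4\le C(nk)^2$, and the Paley–Zygmund inequality gives the second claim. ∎

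### A.2 The lower bound

We first build a curve that compensates exactly for a given bounded noise.

**Proposition 2.** *Fix $d_0>2$. There is $\epsilon=\epsilon(d_0)\in(0,1/4]$ with the following property. Let $0<r\le1/4$, $\eta=\epsilon r^2$ and $\theta\in[1/4,1/2]$. Let $W$ be any random variable in $[0,\eta]$, and let $V$ be uniform on $[0,1]$ and independent of $W$. For $d\in[d_0,d_0+1]$ there are functions*
$$g_d(v)=\sum_{j\ge1}a_j(d)(1-\cos\pi jv),\qquad a_j(d)\ge0,$$
*such that $g_d\le8$, $\sup_v|g_d(v)-g_{d'}(v)|\le C|d-d'|$, and*
$$P\big(g_d(V)+W\le s\big)=\theta s^{d/2}\tag{3}$$
*for all $s$ in an open neighbourhood of $[r^2,1]$.*

*Proof.* Write $\alpha=d/2$ and fix an integer $\ell>(d_0+1)/2$. For $\lambda\ge0$, the function $M(\lambda)=\mathbb Ee^{\lambda W}$ satisfies $M\ge1$ and $|M^{(j)}|\le\eta^jM$. Hence $|(1/M)^{(j)}|\le C\eta^j$ for $j\le\ell$. Taylor's formula gives
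$$\frac1{M(\lambda)}=\sum_{j<\ell}\omega_j\lambda^j+\lambda^\ell\omega(\lambda),\qquad\omega_0=1,\quad|\omega_j|\le C\eta^j,\quad|\omega(\lambda)|\le C\eta^\ell.$$
For $s>0$ define
$$F_\alpha(s)=\sum_{j<\ell}\omega_j(-\partial_s)^js^\alpha+\frac1{\Gamma(-\alpha)}\int_0^\infty e^{-\lambda s}\lambda^{\ell-\alpha-1}\omega(\lambda)\,d\lambda.$$
This expression is analytic in $\alpha$ on $\operatorname{Re}\alpha<\ell$. For $\alpha<0$ it equals
$$\frac1{\Gamma(-\alpha)}\int_0^\infty\frac{e^{-\lambda s}\lambda^{-\alpha-1}}{M(\lambda)}\,d\lambda,$$
so Fubini's theorem yields
$$\mathbb EF_\alpha(s-W)=s^\alpha\qquad(s>\eta).\tag{4}$$
By analytic continuation, (4) holds for all $\alpha<\ell$.

Put $s_0=r^2/2$. For $s\ge s_0$ and $2\alpha\in[d_0,d_0+1]$, differentiating the definition gives
$$|\partial_s^i(F_\alpha(s)-s^\alpha)|\le C\epsilon s^{\alpha-i}\quad(i=0,1,2),\qquad|\partial_\alpha F_\alpha(s)|\le Cs^\alpha(1+|\log s|).$$
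Since $\alpha\ge d_0/2>1$, we can fix $\epsilon$ so small that $F_\alpha$ is increasing and convex on $[s_0,\infty)$, lies between $s^\alpha/2$ and $3s^\alpha/2$ there, and satisfies $sF_\alpha'(s)\ge F_\alpha(s)$.

Redefine $F_\alpha$ on $[0,s_0]$ as $sF_\alpha(s_0)/s_0$. It is now increasing and convex on $[0,\infty)$, and (4) still holds for $s\ge3r^2/4$. Set
$$g_d(v)=F_\alpha^{-1}(v/\theta),\qquad v\in[0,1].$$
Then $g_d\le F_\alpha^{-1}(4)\le8$. Moreover $P(g_d(V)\le s)=\theta F_\alpha(s)$ whenever the right side is at most one, which includes an interval extending beyond $s=1$. So (4) gives (3). On both pieces of $(0,8]$ we have $|\partial_\alpha F_\alpha|\le C\,\partial_sF_\alpha$, which gives the Lipschitz bound in $d$.

The last step is Pólya's classical argument. As $g_d$ is concave, increasing and Lipschitz, $g_d(1)-g_d(|v|)$ is a finite positive mixture of the functions $(z-|v|)_+$ with $0<z\le1$. On the circle $\mathbb R/2\mathbb Z$, each of these is the autocorrelation of the indicator of an arc. The mixture therefore has nonnegative summable Fourier coefficients. Since $g_d(0)=0$, the stated expansion follows. ∎

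**Proposition 3.** *Fix $d_0>2$. There is $c>0$ such that the following holds for large $n$, $L^2\le k\le n/2$ and $0<r\le1/4$. Put*
$$\delta=\frac{c\,r^2}{k\sqrt n},\qquad d_1=d_0+\delta.$$
*There are compactly supported laws $\mu_0,\mu_1$ on $\ell^2$ such that*
$$n\mu_i(B(x,t))=kt^{d_i}\qquad\text{for all }x\in\operatorname{supp}\mu_i,\ t\in[r,1],$$
*and the laws of their distance matrices are within $1/4$ in total variation. Consequently, every distance-based estimator satisfies*
$$\max_{i=0,1}P_{\mu_i}\big(|\hat d-d_i|\ge\delta/2\big)\ge3/8.$$
*If any tolerance $b>0$ is allowed, the two laws can be taken in $\mathbb R^D$ for some finite $D$.*

*Proof.* *Construction.* Let $K=\lfloor n/(2k)\rfloor$, $\theta=Kk/n\in[1/4,1/2]$ and $N=\lceil128k\rceil$. Let $\Theta,\Theta'$ be independent uniform unit vectors in $\mathbb R^N$. Apply Proposition 2 to $W=\frac\eta2(1-\langle\Theta,\Theta'\rangle)$. With $U$ uniform on $\mathbb R/2\mathbb Z$ and independent of $\Theta$, consider the random point
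$$\Big(\big(\sqrt{a_j(d)/2}\,(\cos\pi jU,\ \sin\pi jU)\big)_{j\ge1},\ \tfrac12\sqrt\eta\,\Theta\Big).$$
Its squared distance from any fixed point of its support is distributed as $g_d(V)+W$. Its squared norm is constant, and it is below $5$ because $\sum_ja_j(d)=\int_0^1g_d\le8$. Append a constant coordinate that makes the squared norm equal to $5$.

Let $\mu_i$ be the equal mixture of $K$ copies of this law, with $d=d_i$, placed in orthogonal subspaces. Points in different copies are at distance $\sqrt{10}$ under both laws. By (3), $n\mu_i(B(x,t))=n\theta t^{d_i}/K=kt^{d_i}$ on $[r,1]$.

*Reduction to a shift.* Condition on the copy and on the position $U_j$ of every observation. These have the same law under $\mu_0$ and $\mu_1$. Each copy receives at most $4k$ points on average. By Chernoff's bound, all copies receive at most $8k$ points, except with probability $ne^{-k}=o(1)$.

Consider a copy with $2\le l\le8k$ points, and let $G$ be the Gram matrix of their vectors $\Theta$. The squared distances are
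$$g_{d_i}(U_j-U_{j'})+\tfrac\eta2(1-G_{jj'}).$$
Up to a common affine map, the two conditional laws are those of $G$ and $G+2\Delta$. Here $\Delta$ is symmetric with zero diagonal, and $|\Delta_{jj'}|\le C\delta/\eta$.

*The cost of the shift.* The off-diagonal entries of $G$ have a density $f$ proportional to $(\det G)^{(N-l-1)/2}$ on the positive definite matrices with unit diagonal (Muirhead, 1982, Theorem 5.1.3). With $A=G^{-1/2}\Delta G^{-1/2}$,
$$\mathrm{Aff}=\int\sqrt{f(G+\Delta)f(G-\Delta)}\,dG=\mathbb E\Big[\det(\mathrm{Id}-A^2)^{(N-l-1)/4}\,\mathbf 1\{\|A\|<1\}\Big].$$
The quantity in brackets is nonnegative. It is at least $1-\frac N4\|A\|_F^2$, by Bernoulli's inequality if $\|A\|<1$ and trivially otherwise.

Realize the vectors $\Theta$ as the normalized columns of an $N\times l$ standard Gaussian matrix. Its singular values lie within $\sqrt l+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $z=\sqrt N/4$ and use $l\le N/16$. The singular values then lie in $[\sqrt N/2,3\sqrt N/2]$, so $\lambda_{\min}(G)\ge1/9$ and $\|A\|_F\le9\|\Delta\|_F$. Therefore
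$$1-\mathrm{Aff}\le CNl^2\delta^2/\eta^2+2e^{-N/32}.$$

The copies are conditionally independent, and their values of $l^2$ sum to at most $8kn$. For the whole distance matrix,
$$1-\mathrm{Aff}\le Cnk^2\delta^2/r^4+2ne^{-4k}.$$
For small $c$ and large $n$, averaging over the conditioning bounds the total variation by $1/4$. Le Cam's two-point argument gives the bound on $\hat d$.

*Finite dimension.* Truncate both Fourier series and readjust the constant coordinate. This changes squared distances uniformly by an arbitrarily small amount. Since (3) holds on a neighbourhood of $[r^2,1]$, a long enough truncation satisfies (1) with tolerance $b$. It also preserves $|\Delta_{jj'}|\le C\delta/\eta$, so the argument above applies unchanged. ∎

### A.3 The upper bound

We start with two properties of the kernels. Write $\rho_t(x)=\int h_t(x,y)\,\mu(dy)$.

**Proposition 4.** *Under Assumptions 1–2, the following hold for $t\in\{1/2,1\}$.*

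*(i) There is a number $Z\in[cL^{-d/2}n^{-16r},1]$, not depending on $t$, such that $c_t(x)=\kappa(x)t^dZ/n$ satisfies $|\rho_t(x)-c_t(x)|\le b\,c_t(x)+2n^{-4}$ on the support.*

*(ii) There are a bounded continuous map $\varphi$ into a separable Hilbert space, an orthogonal projection $\Pi$, and a self-adjoint isometry $T$ equal to the identity on $\ker\Pi$, such that*
$$h_t(x,y)=\langle\varphi(x),T\varphi(y)\rangle,\qquad\bar h_t(x,y)=\langle\Pi\varphi(x),\Pi\varphi(y)\rangle,$$
$$\langle\varphi(x),\varphi(y)\rangle=e^{-\beta\|x-y\|^2/t^2}+\bar h_t(x,y).$$
*Moreover $\gamma:=\|\Pi\varphi(x)\|^2=\bar\psi(0)\le Cr^2L^3$, and*
$$\|\varphi(x)-\varphi(y)\|^2\le Cr^2L^3\qquad\text{whenever }\|x-y\|\le r.\tag{5}$$

*Proof.* By Fubini's theorem,
$$\rho_t(x)=\beta\int_0^\infty\mu(B(x,t\sqrt s))\,e^{-\beta s-a/s}\,ds.$$
The ranges $s<4r^2$ and $s>1$ each contribute at most $e^{-\beta}=n^{-4}$. On the remaining range (1) applies. This proves the approximation in (i), with
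$$Z=\beta\int_{4r^2}^1s^{d/2}e^{-\beta s-a/s}\,ds\le1.$$
Restricting the integral to $[2r+1/\beta,\,2r+2/\beta]$ gives $Z\ge\beta^{-d/2}e^{-2-4r\beta}$, as required.

For (ii), integrate the series $\sigma(\lambda)=\sum_{j\ge0}(-1)^ja^{j+1}\lambda^j/(j!(j+1)!)$ term by term to obtain $\int_0^\infty e^{-\lambda s}\sigma(\lambda)\,d\lambda=1-e^{-a/s}$. Hence
$$\psi(s)=e^{-\beta s}-\int_0^\infty\frac{\beta\,e^{-(\beta+\lambda)s}}{\beta+\lambda}\,\sigma(\lambda)\,d\lambda.$$
Gaussian kernels are positive definite on $\ell^2$. Splitting $\sigma$ into its negative and positive parts therefore writes $h_t$ as $K_0+K_1-K_2$, with three positive definite kernels. Here $K_0=e^{-\beta\|x-y\|^2/t^2}$ and $K_1+K_2=\bar h_t$. Let $\varphi$ be the direct sum of their feature maps. Let $\Pi$ project onto the last two summands, and let $T$ change the sign of the last.

The bound $|J_1(z)|\le\min(z/2,1)$ gives $|\sigma(\lambda)|\le\min(a,\sqrt{a/\lambda})$. Splitting the integral at $\lambda=1/a$,
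$$\gamma\le a\beta\big(\log(1+1/(a\beta))+2\big)\le Cr^2L^3,$$
because $a\beta=64r^2L^2$ and $r\ge1/n$. Finally, the left side of (5) is at most $8\beta r^2+4\gamma$. ∎

Next we show that good weights exist. Given a feature map $\varphi$, let $\bar\varphi$ and $\Sigma$ be the mean and covariance operator of $\varphi(X_1)$. Let $\hat\Sigma$ be its empirical covariance on $S_1$. Put
$$e_w=\sum_jw_j\varphi(X_j)-\bar\varphi,\qquad\|e\|_\Sigma^2=\langle e,\Sigma e\rangle.$$

We use Lemma 1 of Oliveira (2010), which is valid in separable Hilbert spaces. If $Y_1,\dots,Y_m$ are iid, $\|Y_1\|^2\le M$ and $\|\mathbb EY_1\otimes Y_1\|\le1$, then
$$P\Big(\Big\|\frac1m\sum_jY_j\otimes Y_j-\mathbb EY_1\otimes Y_1\Big\|\ge z\Big)\le4m^2\exp\Big(-\frac{mz^2}{M(16+8z)}\Big).\tag{6}$$

**Proposition 5.** *Under Assumptions 1–2, let $\varphi$ be a bounded continuous feature map satisfying (5). With probability tending to one,*
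$$\tfrac12(\Sigma+\nu)\preceq\hat\Sigma+\nu\preceq2(\Sigma+\nu),\tag{7}$$
*and there is $w^\circ\in\mathcal W$ such that $e^\circ=e_{w^\circ}$ satisfies*
$$\|e^\circ\|_\Sigma^2+\nu\|e^\circ\|^2\le2\nu^2.\tag{8}$$
*In addition, for every deterministic bounded self-adjoint operator $A$,*
$$\|Ae^\circ\|_\Sigma^2=O_P\big(\nu\operatorname{tr}(A\Sigma A)/n\big).\tag{9}$$

*Proof.* For $y\in B(x,r)$ and any vector $e$, (5) gives
$$\langle e,\varphi(x)-\bar\varphi\rangle^2\le2\langle e,\varphi(y)-\bar\varphi\rangle^2+Cr^2L^3\|e\|^2.$$
Average over this ball, whose mass is at least $L^2/(2n)$. As $r^2L^3=\nu n/L^2$, the left side is at most $CnL^{-2}\langle e,(\Sigma+\nu)e\rangle$. Thus the centred vectors
$$Y_j=(\Sigma+\nu)^{-1/2}(\varphi(X_j)-\bar\varphi)$$
satisfy $\|Y_j\|^2\le Cn/L^2$.

With $z=1/4$, the right side of (6) is at most $4m^2e^{-cL^2}=o(1)$. The average of the $Y_j$ over $S_1$, and likewise over $S_2$, has expected squared norm $O(L^{-2})$. With probability tending to one both squared norms are at most $1/4$. Together these facts give (7), and then
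$$\langle e_u,(\hat\Sigma+\nu)^{-1}e_u\rangle\le1.\tag{10}$$

Let $\xi=(\hat\Sigma+\nu)^{-1}e_u$, and let $\hat\varphi$ be the average of $\varphi$ on $S_1$. Put $v_j=\langle\xi,\varphi(X_j)-\hat\varphi\rangle/m$ for $j\in S_1$. These numbers sum to zero, and $(\sum_j|v_j|)^2\le\langle\xi,\hat\Sigma\xi\rangle\le1$ by (10). Hence $w^\circ=u-v$ belongs to $\mathcal W$, and
$$e^\circ=e_u-\hat\Sigma\xi=\nu\xi.$$
Now (8) follows from (7) and (10).

Finally, condition on $S_1$ and suppose that (7) holds. The vector $\nu\xi$ is centred, with covariance
$$\frac{\nu^2}m(\hat\Sigma+\nu)^{-1}\Sigma(\hat\Sigma+\nu)^{-1}\preceq\frac{2\nu}m\,\mathrm{Id}.$$
Markov's inequality gives (9). ∎

The weights $w^\circ$ depend on $\mu$. It remains to show that the observable criterion $Q$ finds weights of the same quality.

**Proposition 6.** *Under Assumptions 1–2, if the plateau is homogeneous, WIDE satisfies (2).*

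*Proof.* Fix $t$. Now $c_t=pt^dZ$ is constant, and $|\rho_t-c_t|\le\varepsilon:=bc_t+2n^{-4}$. Since $\mathbb E\|\Pi e_u\|^2\le\gamma/m=o(\nu)$, we may work on the event where (7), (8) and $\|\Pi e_u\|^2\le\nu$ all hold.

For $w\in\mathcal W$ we have $f_w=\rho_t+\langle Te_w,\varphi(\cdot)\rangle$. The standard deviation of $f_w$ under $\mu$ is therefore within $\varepsilon$ of $\|Te_w\|_\Sigma$. Its empirical standard deviation on $S_1$ is within $\varepsilon$ of $\|Te_w\|_{\hat\Sigma}$.

Let $P(w)$ be the bracket in the definition of $Q$, and let $P_0=\langle\bar\varphi,T\bar\varphi\rangle$. Then
$$P(w)-P_0=\langle e_w,Te_w\rangle+2\langle e_w,T\bar\varphi\rangle+4\|\Pi(e_w-e_u)\|^2.$$
Homogeneity makes the middle term small:
$$|\langle e_w,T\bar\varphi\rangle|=\Big|\sum_jw_j\rho_t(X_j)-\int\rho_t\,d\mu\Big|\le3\varepsilon.$$
Also $\langle e,Te\rangle\ge\|e\|^2-2\|\Pi e\|^2$ and $4\|\Pi(e-e_u)\|^2\ge2\|\Pi e\|^2-4\nu$. It follows that
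$$\|e_w\|^2-4\nu-6\varepsilon\le P(w)-P_0\le9\|e_w\|^2+8\nu+6\varepsilon.$$
Combine these bounds with (7) and (8), recalling that $T$ is an isometry:
$$Q(\hat w)-\nu P_0\ge\tfrac14\|Te_{\hat w}\|_\Sigma^2-C(\nu+\varepsilon)^2,$$
$$Q(w^\circ)-\nu P_0\le4\|Te^\circ\|_\Sigma^2+C(\nu+\varepsilon)^2.$$
For $A=T-\mathrm{Id}$ we have $\operatorname{tr}(A\Sigma A)\le4\gamma$. So (8) and (9) give
$$\|Te^\circ\|_\Sigma\le\|e^\circ\|_\Sigma+\|Ae^\circ\|_\Sigma=O_P\big(\nu+\sqrt{\nu\gamma/n}\big)=O_P(\nu).$$
Since $Q(\hat w)\le Q(w^\circ)$, the standard deviation of $f_{\hat w}$ under $\mu$ is $O_P(\nu+\varepsilon)$.

The mean of $f_{\hat w}$ under $\mu$ is $\sum_j\hat w_j\rho_t(X_j)$, which is within $2\varepsilon$ of $c_t$. The group $S_3$ is independent of $f_{\hat w}$, so Chebyshev's inequality gives $\hat c_t-c_t=O_P(\varepsilon+\nu/\sqrt n)$. As $n^{-4}\le\nu/\sqrt n$,
$$\frac{\hat c_t}{c_t}-1=O_P\Big(b+\frac{L^5r^2}{Zk\sqrt n}\Big).$$
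Since $c_1/c_{1/2}=2^d$, the lower bound on $Z$ gives (2) when both relative errors are below $1/2$. Otherwise the truncation of $\hat d$ gives it. ∎

The term $b$ cannot be removed. The law $\mu_0$ of Proposition 3 also satisfies (1) with tolerance $b$ and exponent $d_0-b/\log(1/r)$, and $\log(1/r)\le L$ under Assumption 2.

Suppose then that $\bar d>2$, $r\le1/L$ and $kr^{\bar d}\ge L^2$. Over homogeneous Euclidean plateaus satisfying Assumption 1, Propositions 3 and 6 show that the minimax error in probability is
$$b+\frac{r^2}{k\sqrt n},$$
up to powers of $\log n$.

## B WIDE with varying density

If a plateau has $r\le1/L$, it is also a plateau for $r=1/L$, and we use this value. Then $\nu=L^3/n$, $\gamma\le CL$ and $Z\ge cL^{-d/2}$.

Let $\tilde q\in[0,1]$ be the BIDE ratio on $S_0$ with $\tau=1/2$, set to zero if undefined. Define
$$f_w=\sum_jw_j(h_{1/2}-\tilde qh_1)(X_j,\cdot),\qquad G(x,y)=\sum_{t\in\{1/2,1\}}\Big(e^{-\beta\|x-y\|^2/t^2}+\bar h_t(x,y)\Big).$$
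Let $\hat w$ minimize $\operatorname{Var}_{S_1}(f_w)$ over the $w\in\mathcal W$ with $(w-u)^\top G(w-u)\le9\nu$. For both values of $t$, let $\hat c_t$ be the average of $\sum_j\hat w_jh_t(X_j,\cdot)$ over $S_3$. Compute $\hat d$ as in Algorithm 1.

**Proposition 7.** *Under Assumption 1, suppose that the plateau is Euclidean, $r\le1/L$ and $k\ge L^{d+5}$. Then*
$$\hat d-d=O_P\Big(b+\frac{L^{3+d/2}}{k\sqrt n}\Big).$$

*Proof.* Assumption 2 holds with $r=1/L$. Let $q=2^{-d}$. The proof of Proposition 1 gives $\tilde q-q=O_P(b+(nk)^{-1/2})$. By Proposition 4(i),
$$\sup|\rho_{1/2}-q\rho_1|\le C(bpZ+n^{-4}),\qquad\varepsilon:=\sup|\rho_{1/2}-\tilde q\rho_1|=O_P(pb+1/n).$$

Let $\varphi$ be the direct sum of the feature maps for $t=1/2$ and $t=1$. Its kernel is $G$, it satisfies (5), and $\operatorname{tr}\Sigma\le CL$. With $A=T\oplus(-\tilde qT)$, which has norm at most one,
$$f_w=\rho_{1/2}-\tilde q\rho_1+\langle Ae_w,\varphi(\cdot)\rangle.$$
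The constraint reads $\|e_w-e_u\|^2\le9\nu$. With probability tending to one $\|e_u\|^2\le\nu$. Then $w^\circ$ is feasible by (8), and $\|e_{\hat w}\|^2\le16\nu$.

Conditionally on $S_0$, (9) gives $\|Ae^\circ\|_\Sigma=O_P(\nu)$. By (7) and the minimality of $\hat w$,
$$\|Ae_{\hat w}\|_{\hat\Sigma}\le\|Ae^\circ\|_{\hat\Sigma}+2\varepsilon=O_P(\nu+pb).$$
Using (7) again, the standard deviation of $f_{\hat w}$ under $\mu$ is $O_P(\nu+pb)$.

Now let $g=\sum_j\hat w_jh_1(X_j,\cdot)$. Since $0\le G(x,y)\le CLe^{-\beta\|x-y\|^2}$, Schur's test bounds the norm of the integral operator with kernel $G$ by $CLp$. The operator $\mathbb E\,\varphi\otimes\varphi$ has the same norm. Hence
$$\|g-\rho_1\|_{L^2(\mu)}\le\sqrt{CLp}\,\|e_{\hat w}\|\le CL^2p/\sqrt k=o(pZ).$$
In particular $\|g\|_{L^2(\mu)}\le Cp$, and $\hat c_1\ge pZ/4$ with probability tending to one.

Finally, $\hat c_{1/2}-q\hat c_1$ is the average over $S_3$ of $f_{\hat w}+(\tilde q-q)g$. This function has mean
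$$\sum_j\hat w_j(\rho_{1/2}-q\rho_1)(X_j)=O(bpZ+n^{-4})$$
and standard deviation $O_P(\nu+pb)$. Chebyshev's inequality and division by $\hat c_1$ give
$$\hat c_{1/2}/\hat c_1-q=O_P\Big(b+\frac{\nu}{pZ\sqrt n}\Big),$$
which proves the claim. ∎

## C General metric spaces

Without the Euclidean constraint, the noise can perturb the squared distances independently and by its full size $r^2$.

**Proposition 8.** *Under the conditions of Proposition 3, its conclusions for exact plateaus hold with $\delta=cr^2/\sqrt{nk}$ if $\ell^2$ is replaced by suitable compact metric spaces.*

*Proof.* We change only the noise. Let $N=n^3$, and give $\{1,\dots,N\}\times(\mathbb R/\mathbb Z)^N$ the uniform law. Choose a continuous map $\zeta:\mathbb R/\mathbb Z\to[1/2,1]$ that sends the uniform law to the density $4\sin^2(2\pi s)$.

For points with different labels $j\ne j'$, set
$$\varrho\big((j,z),(j',z')\big)=\sqrt{\eta\,\zeta(z_{j'}+z'_j)}.$$
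For points $x,x'$ with the same label, set $\varrho(x,x')=\sup_y|\varrho(x,y)-\varrho(x',y)|$, where $y$ ranges over points with other labels. Distances of the first kind lie in $[\sqrt{\eta/2},\sqrt\eta]$, so $\varrho$ is a continuous pseudometric. Identify points at distance zero. The law of $W=\varrho(x,\cdot)^2\in[0,\eta]$ does not depend on $x$.

Apply Proposition 2 to this $W$, with $K$ and $\theta$ as before. Equip the product of the circle and the noise space with the metric $(g_d+\varrho^2)^{1/2}$. Take $K$ copies at mutual distance $\sqrt{10}$. By (3), the plateau is exact and homogeneous.

Condition on the copies, the circle positions and the labels. With probability tending to one, the labels are distinct and each copy has at most $8k$ points. Different pairs of observations then use disjoint coordinates $z$. Their values of $W/\eta$ are therefore independent, with density $4\sin^2(2\pi s)$ on $[1/2,1]$.

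The square root of this density, extended by zero, has a square-integrable derivative. A shift by $C\delta/\eta$ thus gives $1-\mathrm{Aff}\le C\delta^2/\eta^2$. At most $8kn$ pairs are shifted, so the total is at most $Cnk\delta^2/r^4$. The proof ends as in Proposition 3. ∎
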